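# A Short Proof of the Corner-Point Theorem for the Probability of Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An information-hiding protocol with finitely many secrets and observables can be modelled as a channel, and the protection it offers can be measured by the Bayes' risk. Chatzikokolakis, Palamidessi and Panangaden described finitely many corner points, given by explicit linear systems, that convexly generate this risk. We give a short proof of their theorem for every finite channel. It rescales two blocks of inputs against each other, and needs no auxiliary channel, no rank argument and no theorem about polytopes. The statement in their conference paper requires one correction: the equations of a system must be allowed to form a tree, and not only a path. With paths, it fails for a channel with four inputs. With trees, it gives the smallest possible set of corner points.

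## 1 Introduction

A randomized protocol hides a secret by letting several secrets produce the same observable. An adversary who knows the a priori distribution, or *prior*, does best by guessing a secret of maximum a posteriori probability (the MAP rule). The probability that this guess is wrong is the *Bayes' risk*.

The designer rarely knows the prior, and so wants bounds that hold for all priors. Theorem 4.2 of Chatzikokolakis, Palamidessi and Panangaden [1] reduces this to a finite task. It lists finitely many linear systems, and asserts that the graph of the risk lies in the convex hull of the points above their solutions. The maximum of the risk can then be found, and any concave upper bound checked, on these solutions alone.

This paper proves the theorem by a simpler route. Join two secrets when they tie as best guesses for some observable. If the resulting graph is connected, the ties determine the prior. If it is not, we scale one component up or down until a new tie appears or one side vanishes. Both moves reduce the number of components.

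### 1.1 Contribution

1. We prove the corner-point theorem, with tree-shaped systems, by one induction on the number of components (Theorem 4.1). The proof covers all finite channels, including those with zero entries, and all priors.

2. We show that every set of corner points contains the one obtained (Proposition 5.1). So no correct version of the theorem gives a smaller set.

3. We show that the path-shaped systems printed in [1] suffice for up to three inputs, but not in general for four or more (Proposition 5.2). They can even miss the maximum of the risk. The printed statement therefore cannot be proved without a correction.

### 1.2 Related work

The proof in [1] is an induction on the number of inputs. It transfers mass between two coordinates, in both directions, until a coordinate vanishes or one of three kinds of equation holds. It then merges inputs into an auxiliary channel, changes coordinates, and translates the systems of that channel back. We keep from [1] the idea of sliding in both directions, but change the line along which we slide. Rescaling a whole component preserves the existing ties, so the merging and the translation are not needed.

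The same authors published a journal version [2]. As we recall it, that version keeps the induction on inputs, and replaces paths by systems with positive coefficients whose equations have exactly one solution. We have not rechecked its text, and we claim no priority for repairing the statement. Remark 5.3 shows that our theorem covers that formulation too.

The shortest other proof we know is the standard polyhedral one. It has four steps:

- cut the simplex into polytopes on which a fixed decision function is optimal;
- use the theorem that a bounded polyhedron is the convex hull of its vertices;
- use the characterization of vertices by the rank of their tight constraints;
- convert the rank condition into a tree of ties.

The two quoted theorems, for which see [6], carry most of the work. Our slide is of the kind used to prove the first of them. But its direction is explicit and its progress is measured by counting components, so it replaces all four steps and produces the tree directly.

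The graph of ties is not new. For positive matrices and priors it is, after taking logarithms, the graph with which Develin and Sturmfels compute the dimension of a tropical cell [3, Proposition 17]. Connectivity of tight constraints also describes extreme Lipschitz functions [4] and extreme posteriors under privacy constraints [5], and moving a whole component at once is a familiar device in such problems. What we add is a direct proof of the corner-point theorem from this device. No result from these works is used below.

### 1.3 Plan of the paper

Section 2 fixes notation, and Section 3 defines the systems and the tie graph. Section 4 proves the theorem. The remaining sections are not needed for the proof: Section 5 compares our statement with the printed one, and Section 6 revisits the Crowds example of [1].

## 2 Channels, probability of error and convex generation

A *channel* has inputs $a_1,\dots,a_n$, outputs $o_1,\dots,o_m$, and conditional probabilities $p_{ij}=p(o_i|a_j)\ge 0$. The set of priors is

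$$D^{(n)}=\Big\{x\in\mathbb R^n \;\Big|\; \sum_j x_j=1 \text{ and } x_j\ge 0 \text{ for all } j\Big\}.$$

The *support* of a prior $x$ is $\{j \mid x_j>0\}$. The Bayes' risk is

$$P_e(x)=1-\sum_i M_i(x),\qquad\text{where } M_i(x)=\max_j p_{ij}x_j. \tag{1}$$

An index $j$ *attains* $M_i(x)$ if $p_{ij}x_j=M_i(x)$.

Let $W\subseteq D^{(n)}$. Following [1], we say that $P_e$ is *convexly generated by* $P_e(W)$ if, for every prior $x$, the point $(x,P_e(x))$ is a convex combination of points $(u,P_e(u))$ with $u\in W$. The latter points are then a set of *corner points*.

## 3 Tie graphs and their systems

**Definition 3.1** Let $J\subseteq\{1,\dots,n\}$ be nonempty. Let $E$ be a set of triples $(i,j,k)$ with $j,k\in J$, $j\neq k$ and $p_{ij},p_{ik}>0$. The *system* given by $J$ and $E$ is

$$
\begin{aligned}
p_{ij}x_j&=p_{ik}x_k &&\text{for }(i,j,k)\in E,\\
x_j&=0 &&\text{for } j\notin J,\\
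x_1+\dots+x_n&=1,\\
p_{ij}x_j&\ge p_{i\ell}x_\ell &&\text{for }(i,j,k)\in E,\ 1\le \ell\le n.
\end{aligned}
$$

It is a *tree system* if the edges $\{j,k\}$, one for each triple, form a tree with vertex set $J$. It is a *path system* if this tree is a path. A single vertex counts as a path.

The path systems are those of [1, Definition 4.1]. Positivity of the coefficients is not written there, but some such condition is needed for the claim in [1] that a system has at most one solution. Dropping it only adds systems, and makes no difference to the counterexample in Section 5.

**Definition 3.2** The *tie graph* $G(x)$ of a prior $x$ has the support of $x$ as its vertex set. Distinct vertices $j,k$ are adjacent if $p_{ij}x_j=p_{ik}x_k=M_i(x)>0$ for some $i$.

**Lemma 3.3** *The equations of a tree system have exactly one solution, which is a prior with support $J$. A prior $x$ solves some tree system if and only if $G(x)$ is connected.*

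**Proof** Choose a root of the tree. The edge equations express each $x_j$, for $j\in J$, as a fixed positive multiple of the root coordinate. The condition $\sum_j x_j=1$ then determines that coordinate and makes it positive.

If this solution also satisfies the inequalities, every edge of the tree is an edge of $G(x)$, so $G(x)$ is connected. Conversely, if $G(x)$ is connected, take a spanning tree and label each edge with an output that witnesses it. This gives a tree system solved by $x$. □

## 4 The corner points of the Bayes' risk

With two inputs, the risk is a piecewise linear function of one variable, and every prior lies between two consecutive breakpoints. The proof uses the same picture, with two blocks of inputs in place of the two inputs.

**Theorem 4.1** *For every finite channel, $P_e$ is convexly generated by $P_e(U)$, where $U$ is the set of solutions of the tree systems.*

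**Proof** Let $K$ be the convex hull of $\{(u,P_e(u))\mid u\in U\}$. We show that $(x,P_e(x))\in K$ for every prior $x$, by induction on the number $c$ of components of $G(x)$. If $c=1$, then $x\in U$ by Lemma 3.3.

Let $c>1$, and let $B$ be a component. Let $y$ and $z$ be the distribution $x$ conditioned on $B$ and on its complement, and put $w^t=ty+(1-t)z$ for $t\in[0,1]$. Then $x=w^\tau$, where $\tau=\sum_{j\in B}x_j\in(0,1)$. Since $y$ and $z$ have disjoint supports,

$$M_i(w^t)=\max\{\,t\,M_i(y),\ (1-t)\,M_i(z)\,\}. \tag{2}$$

Call $t\in(0,1)$ a *crossing* if, for some $i$, the two terms in (2) are equal and positive. Equivalently, $G(w^t)$ has an edge leaving $B$. Each $i$ gives at most one crossing, and $\tau$ is not a crossing. Among $0$, $1$ and the crossings, let $\alpha<\tau<\beta$ be the nearest values on either side of $\tau$.

For each $i$, the two terms in (2) either vanish identically or differ throughout $(\alpha,\beta)$. So a term that is largest at $\tau$ is largest on all of $[\alpha,\beta]$. Within each of the two blocks, all coordinates are scaled by the same factor. Hence

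$$\text{an index that attains } M_i(x) \text{ attains } M_i(w^t) \text{ for all } t\in[\alpha,\beta]. \tag{3}$$

Let $t$ be $\alpha$ or $\beta$. By (3), an edge of $G(x)$ remains an edge of $G(w^t)$ if its ends remain in the support. If $t$ is a crossing, the support is unchanged and a new edge joins $B$ to another component. If $t$ is $0$ or $1$, then $B$ or all the other components disappear. In both cases $G(w^t)$ has fewer than $c$ components, so $(w^t,P_e(w^t))\in K$ by induction.

By (1) and (3), $P_e(w^t)$ is affine in $t$ on $[\alpha,\beta]$. So $(x,P_e(x))$ lies on the segment between these two points of $K$. □

The set $U$ is finite, since there are finitely many tree systems and each has at most one solution.

**Example 4.2 (Two hypotheses)** For $n=2$, the set $U$ consists of $(1,0)$, $(0,1)$, and the priors $(t,1-t)$ with $t=p_{i2}/(p_{i1}+p_{i2})$, where $i$ ranges over the outputs with $p_{i1},p_{i2}>0$. These values of $t$ are the crossings for $B=\{1\}$.

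**Example 4.3 (Capacity 0)** Suppose $p_{ij}$ does not depend on $j$, so that $P_e(x)=1-\max_j x_j$. Two vertices of $G(x)$ are adjacent exactly when both carry the largest probability. So $U$ consists of the priors that are uniform on their support. This recovers [1, Proposition 3.6], from which the Hellman-Raviv and Santhi-Vardy bounds are derived there.

## 5 Minimality and relation with path systems

We first show that no point of $U$ can be left out.

**Proposition 5.1** *For a finite channel and a set $W\subseteq D^{(n)}$, the risk $P_e$ is convexly generated by $P_e(W)$ if and only if $U\subseteq W$.*

**Proof** Sufficiency follows from Theorem 4.1. For necessity, let $x\in U$, and write

$$(x,P_e(x))=\sum_s\lambda_s\,(u^s,P_e(u^s))$$

with $u^s\in W$, $\lambda_s>0$ and $\sum_s\lambda_s=1$. For each $i$, choose any index $j_i$ that attains $M_i(x)$. By (1),

$$\sum_s\lambda_s\sum_i\big(M_i(u^s)-p_{ij_i}u^s_{j_i}\big)=\sum_i\big(M_i(x)-p_{ij_i}x_{j_i}\big)=0.$$

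All terms on the left are nonnegative, so all vanish. The choice of the $j_i$ was arbitrary, so every index that attains $M_i(x)$ attains $M_i(u^s)$. Also, $x_j=0$ forces $u^s_j=0$. Thus each $u^s$ solves any tree system that $x$ solves. By Lemma 3.3, $u^s=x$, and so $x\in W$. □

In particular, whenever the statement printed in [1] holds for a channel, its set of solutions contains $U$, and Theorem 4.1 is at least as strong. Let $U_{\rm path}\subseteq U$ be the set of solutions of the path systems.

**Proposition 5.2** *If $n\le 3$, then $P_e$ is convexly generated by $P_e(U_{\rm path})$. For every $n\ge4$ there is a channel with $n$ inputs, three outputs and positive entries for which it is not.*

**Proof** A tree with at most three vertices is a path, so $U_{\rm path}=U$ when $n\le3$.

For $n=4$, take the channel on the left below and the prior $x=(2/9,\,2/9,\,2/9,\,1/3)$. The table on the right gives the values $27\,p_{ij}x_j$.

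$$
\begin{array}{c|ccc}
 & o_1&o_2&o_3\\ \hline
a_1&1/2&1/3&1/6\\
a_2&1/6&1/2&1/3\\
a_3&1/3&1/6&1/2\\
a_4&1/3&1/3&1/3
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
 & o_1&o_2&o_3\\ \hline
a_1&3&2&1\\
a_2&1&3&2\\
a_3&2&1&3\\
a_4&3&3&3
\end{array}
$$

In column $o_i$ on the right, the only equal entries are those of $a_i$ and $a_4$, and they are the largest. So $G(x)$ is a star with centre $4$ and three leaves, and $x\in U$. A path system solved by $x$ would give a path through all four vertices of this star, and there is none. Hence $x\notin U_{\rm path}$, and Proposition 5.1 applies.

For $n>4$, add any positive rows and extend $x$ by zeros. The tie graph is unchanged, and the same argument applies. □

In the four-input example, the path systems also miss the maximum of the risk. For any prior $v$ and $i=1,2,3$,

$$M_i(v)\ \ge\ \max\Big\{\frac{v_i}{2},\frac{v_4}{3}\Big\}\ \ge\ \frac23\cdot\frac{v_i}{2}+\frac13\cdot\frac{v_4}{3}.$$

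Summing over $i$ gives $P_e(v)\le 2/3$. Equality requires $v_i/2=v_4/3$ for $i=1,2,3$, that is, $v=x$. The table shows that $P_e(x)=2/3$, so $x$ is the only maximizer.

The proof in [1] loses the path shape in its last step, where a merged input is split in two. Both equations involving the merged input may pass to the same half. The equation joining the two halves then creates a vertex of degree three.

**Remark 5.3** One may instead admit every system of Definition 3.1 whose equations have exactly one solution, with or without the restriction $|E|\le n-1$. The set of solutions is again $U$.

Indeed, tree systems are of this kind by Lemma 3.3. Conversely, let $x$ solve such a system. On each component of the graph that $E$ defines on $J$, the coordinates of $x$ are all positive, all zero or all negative. Since they sum to $1$, some component is positive. Restricting $x$ to that component and normalizing gives a solution of the equations, which must be $x$ itself. So $x$ is a prior whose support is that component. By the inequalities, the edges of the component belong to $G(x)$. Thus $G(x)$ is connected and $x\in U$.

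## 6 Application: Crowds

Lemma 3.3 lets us recognize a corner point by inspection. Consider the Crowds instance of [1, Section 6], with the rounded matrix of its Figure 4. Some of its rows sum to $0.99$, but Lemma 3.3, Theorem 4.1 and Proposition 5.1 do not use the row sums.

Give probability $68/404$ to each of the users $1,3,7,9$, and $33/404$ to each of the users $2,4,6,8$. To two decimals, this is the prior from which [1] obtains its improved Santhi-Vardy bound. The best guesses for the four observables are

$$\{1,2,3\},\qquad\{1,4,7\},\qquad\{3,6,9\},\qquad\{7,8,9\}.$$

The tie graph is a ring of four triangles. It is connected, so this prior occurs in every set of corner points. It also contains the spanning path $1,2,3,6,9,8,7,4$, so this particular point is found with either definition of the systems. We have not recomputed the constant $0.925$ of [1] over all tree systems.
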